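# THE SIZE OF LINEARIZATIONS OF POSITIVE QUADRATIC 0-1 INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## Abstract

A linearization of an inequality in $n$ 0-1 variables is a system of linear inequalities in the same variables, with the same 0-1 solutions. We determine, up to a power of $\log n$, how large a linearization of a quadratic inequality with nonnegative coefficients has to be in the worst case. Every such inequality has one with $2^n(\log n)^{O(1)}/n^2$ members, and some require $\Omega(2^n/n^2)$. On the same class, the family of Balas and Mazzola can require $\Omega(2^n/n^{3/2})$ members. The upper bound holds for every quadratic function that is nondecreasing on the cube. Examples show that it fails for general quadratic functions, and also for nondecreasing cubic ones.

## 1. Introduction

Consider the inequality

$$f(x)=\sum_{j=1}^n c_jx_j+\sum_{i<j}a_{ij}x_ix_j\le b,\qquad x\in\{0,1\}^n, \tag{1}$$

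with real coefficients. We call $f$ *positive* if all $c_j$ and $a_{ij}$ are nonnegative, and *nondecreasing* if $x\le y$ implies $f(x)\le f(y)$ on the cube. Every positive function is nondecreasing. Write $F=f-b$, and let $\tau(F)$ be the least number of linear inequalities in $x$ whose common 0-1 solutions are those of (1).

Granot and Hammer [7] linearize such constraints by generalized covering inequalities. Balas and Mazzola [1] embed these in a larger family, in order to obtain linearizations of smaller cardinality. We ask how far the cardinality can be reduced when arbitrary linear inequalities are allowed.

The quantity $\tau$ was studied by Jeroslow [10] and, as the threshold number, by Chvátal and Hammer [3] and by Hammer, Ibaraki and Peled [9]. For positive polynomials of unrestricted degree, Zuev and Trishin [14] proved a worst-case lower bound of $\binom n{\lfloor n/2\rfloor}/n=\Theta(2^n/n^{3/2})$; see also [13]. Olsen [12] bounded $\tau$ for the same class by the size of a covering code of radius one, which is $O(2^n/n)$. We know of no better published upper bound for positive quadratic functions. Our result is the following.

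**Theorem 1.** There are absolute constants $c,C>0$ such that for all $n\ge2$:

(i) If $f$ in (1) is nondecreasing, then $\tau(F)\le C(\log_2 n)^C\,2^n/n^2$ for every $b$.

(ii) There is an inequality (1) with positive integer coefficients $c_j,a_{ij}=O(n^4)$ for which $\tau(F)\ge c\,2^n/n^2$.

The bound in (i) lies below the Zuev-Trishin bound, so it cannot follow from monotonicity alone. Olsen's construction uses one inequality to remove points at distance one from a base point. We remove points at distance two. This takes several inequalities per base point, because the ranking of two variables by their contribution to $f$ may depend on which other variable is added. The main work is to show that on the average only $(\log n)^{O(1)}$ inequalities are needed.

Section 2 proves (ii), gives the lower bound for the Balas-Mazzola family, and shows that neither hypothesis of (i) can be dropped. Section 3 normalizes the problem and defines our inequalities. Section 4 contains three probability estimates, which are used in section 5 to count the reversals of ranking. Section 6 constructs the linearization.

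Throughout, a 0-1 vector is identified with its support, and $x+j$, $x-j$ denote the addition and removal of an index. A point is *feasible* if $F(x)\le0$.

## 2. Lower Bounds

We use the classical exchange argument (see [3], [14]). If $x,x'$ are infeasible, $y,y'$ are feasible, and $x+x'=y+y'$ as vectors, then no valid linear inequality removes both $x$ and $x'$.

*Proof of Theorem 1(ii).* Let $r=\lfloor n/2\rfloor$ and $\ell(x)=\sum_i ix_i$. On a random $r$-set, $\ell$ has variance $O(n^3)$. By Chebyshev's inequality, some integer $t$ is the value of $\ell$ on $\Omega\big(\binom nr n^{-3/2}\big)=\Omega(2^n/n^2)$ of the $r$-sets. (These sets lie in one of the codes of Graham and Sloane [6].) Put

$$f(x)=n^4|x|^2-\ell(x)^2+2t\ell(x),\qquad b=n^4r^2+t^2-1 .$$

The coefficients $c_i=n^4-i^2+2ti$ and $a_{ij}=2n^4-2ij$ are positive. An $r$-set is infeasible exactly when $\ell(x)=t$. Given two such sets $x\ne x'$, choose $i\in x\setminus x'$ and $j\in x'\setminus x$. Then $x-i+j$ and $x'-j+i$ are feasible, so $x$ and $x'$ need different inequalities. ‖

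**Theorem 2.** Let $n\ge4$ and $r=\lfloor n/2\rfloor$. Every linearization of $\sum_{i<j}x_ix_j\le\binom r2-1$ drawn from the family of [1] has at least $\binom nr/n$ members.

*Proof.* By [1, Theorem 8], the members of the family have the form

$$\sum_{\{i,j\}\in M}(x_i+x_j-1)\le\binom r2-1 ,$$

where $M$ is a set of pairs. The coefficient reductions of [1] do not change their 0-1 solutions. An $r$-set $x$ violates this inequality only if $M$ contains every pair inside $x$ and no pair disjoint from $x$. Two distinct such sets therefore share exactly $r-1$ elements. The Gram matrix of their incidence vectors is then nonsingular, so there are at most $n$ of them. All $\binom nr$ of the $r$-sets must be removed. ‖

This particular constraint is of course equivalent to $|x|\le r-1$. Theorem 1(i) says that *every* positive quadratic constraint has a linearization smaller than the bound of Theorem 2 by a factor $\sqrt n/(\log n)^{O(1)}$.

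**Example 1.** The infeasible points of $-(|x|-r)^2\le-1$ are the $r$-sets. Moving an element from one of them to another produces two feasible points. Thus a general quadratic inequality can require $\binom n{\lfloor n/2\rfloor}$ linear ones.

**Example 2.** Let $\ell(x)=\sum_i(2n+i)x_i$, and let $t$ be a value taken by $\ell$ at $\Omega(2^n/n^{3/2})$ points. Consider $\phi(\ell(x)-t)\le-1$, where $\phi(z)=z^2(z-n)$. The left hand side is a nondecreasing cubic function on the cube, since

$$\phi(z+w)-\phi(z)\ge w(w^2/4-n^2/3)>0\qquad\text{for } w\ge 2n.$$

Two points with $\ell=t$ are infeasible and incomparable. Exchanging one element between them gives $0<|\ell-t|<n$, hence two feasible points. Thus $\Omega(2^n/n^{3/2})$ inequalities are required.

## 3. Normalization and a Family of Cuts

From now on $f$ is nondecreasing and quadratic, $n$ is large, and $\omega=\lceil\log_2n\rceil$. All implied constants are absolute, and $\tilde O$ hides a fixed power of $\omega$. A probability is *negligible* if it is $e^{-\Omega(\omega^2)}$. Random points are uniform on the cube. A *dyadic range* is an interval $[2^k,2^{k+1})$, $k\in\mathbb Z$.

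Set $a_{ji}=a_{ij}$ and $a_{jj}=0$, and denote the partial derivatives of $F$ by

$$d_j(x)=c_j+\sum_i a_{ij}x_i\ \ge 0 .$$

A *cut* is a linear inequality $wx\le w_0$, with $w\ge0$, satisfied by all feasible points. A set of cuts that removes all minimal infeasible points is a linearization. Any single infeasible point can be removed by a covering inequality, which is a cut.

**Remark 1.** Consider a face of the cube in which the variables in $s$ are fixed at 1. If $wx\le w_0$ is a cut for the restriction of (1) to this face, written in the free variables, then $wx+K\sum_{i\in s}(x_i-1)\le w_0$ is a cut for (1) when $K$ is large. Hence we may partition the cube into faces and treat each face separately.

**Theorem 3.** To prove Theorem 1(i), it suffices to find a linearization by $\tilde O(2^n/n^2)$ cuts under the assumption

$$1\le d_j(x)\le6\qquad\text{for all } j \text{ and } x. \tag{2}$$

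*Proof.* Let $r=100\omega$. For each $j$, list the indices $i\ne j$ by decreasing $|a_{ij}|$, and let $w_j$ be the sum of the $|a_{ij}|$ after the first $r$. Call $i$ favorable for $j$ at $x$ if $x_i=1$, $a_{ij}\ge0$, or if $x_i=0$, $a_{ij}<0$. Since $\min d_j\ge0$, the value $d_j(x)$ is at least the sum of the favorable $|a_{ij}|$.

By Hoeffding's inequality, all but $2^n/n^3$ points have the following property: for all $j$ and $t\ge r$, at least $t/4$ of the first $t$ indices are favorable. At such a point, summation by parts gives $d_j(x)\ge w_j/4$ for all $j$.

Select each index independently with probability $1/(100r)$. Discard a selected $j$ if one of its first $r$ indices was selected, or if the remaining selected $i$ have $\sum_i|a_{ij}|>w_j/8$. By Markov's inequality, some outcome leaves a set $W$ with $|W|=\Omega(n/\omega)$ and $\sum_{i\in W}|a_{ij}|\le w_j/8$ for all $j\in W$.

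Partition the cube into faces with free set $W$. The faces having no point with the above property contain at most $2^n/n^3$ points in all. On a face containing such a point $x^0$, we have $v_j\le d_j\le3v_j$ for $j\in W$, where $v_j=d_j(x^0)/2$.

Fix one of these faces. Split $W$ into a lower half, with $v_j\le v$, and an upper half, with $v_j\ge v$. A minimal infeasible point of the face either vanishes on the lower half, or satisfies $0<F\le3v$. Points of the first kind form a negligible fraction of the face, so we may assume $v>0$.

Suppose the $v_j$ of the upper half meet at least $\omega^2$ dyadic ranges. Choose $t=\Omega(\omega^2)$ of them, the first at least $10v$ and each at least ten times its predecessor. With the other variables fixed, distinct settings of these $t$ variables give values of $F$ more than $3v$ apart. So the points of the second kind also form a negligible fraction, and covering inequalities suffice.

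Otherwise one dyadic range contains $\Omega(n/\omega^3)$ of the $v_j$. Fixing all other variables and rescaling $F$, we obtain faces of dimension $\Omega(n/\omega^3)$ on which (2) holds. ‖

We assume (2) for the rest of the paper. It implies $\sum_i|a_{ij}|\le5$ for every $j$, and $0<F(x)\le6$ for every minimal infeasible $x\neq0$.

Our cuts come from threshold graphs [3]. Let $s$ be a point, and let $Z$ be a set of indices disjoint from $s$, with a linear order $\prec$. For distinct $j,k\in Z$, call $l\in Z\setminus\{j,k\}$ an *obstacle for* $(j,k)$ if $l\succ k$ and $s+j+l$ is feasible.

**Theorem 4.** For every $K\subseteq Z$ there is one cut that removes all infeasible points $s+j+k$ such that $j\prec k$, $k\in K$, and $K$ contains no obstacle for $(j,k)$ or for $(k,j)$.

*Proof.* Let $k_1\succ\dots\succ k_t$ be those $k\in K$ for which $s+k+l$ is infeasible whenever $l\in K$, $l\succ k$. For every other $j\in Z$, let $g(j)$ be the largest $g\in\{0,\dots,t\}$ such that $s+j+k_i$ is infeasible for all $i\le g$. Put

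$$w_0=2n^{t+1},\qquad w_j=n^{g(j)},\qquad w_{k_i}=w_0-\sum_{j:\,g(j)<i}w_j .$$

The last sum is less than $n^i$.

A feasible point between $s$ and $s\cup Z$ contains at most one $k_i$. If it contains $k_i$, it contains no $j$ with $g(j)\ge i$. Hence $wx\le w_0$ is a cut on this face, and Remark 1 applies.

If $j,k$ are as in the statement, then $k=k_i$ for some $i$. Moreover, either $j$ is one of $k_1,\dots,k_t$, or $g(j)\ge i$. In both cases $w_j+w_k>w_0$. ‖

## 4. Three Probability Estimates

The cube $\{0,1\}^D$ can be partitioned into $\binom D{\lfloor D/2\rfloor}\le2^D/\sqrt D$ chains, each of which adds one element at a time [2]. As in Erdős's treatment of the Littlewood-Offord problem [4], this and (2) give

$$\Pr\{|F(x)|\le t\}=O(t/\sqrt n),\qquad t\ge1. \tag{3}$$

We shall also use products of such chains, following Kleitman [11].

For an ordered pair $p=(k,l)$ of distinct indices, define

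$$L^p(x)=c_k-c_l+\sum_{i\ne k,l}(a_{ik}-a_{il})x_i .$$

If $k\in x$ and $l\notin x$, then $L^p(x)=F(x)-F(x-k+l)$. For an affine function $L$ we write $L_i$ for the coefficient of $x_i$, and call $|L_i-L_j|$ the *gap* of the pair $\{i,j\}$.

The first estimate supplies a scale $\gamma_0$ that dominates the interactions among many variables. Unless this scale is close to $1/n$, the gradient of $F$ is almost never parallel to the coefficients of some $L^p$ to within it.

**Theorem 5.** There are a set $J$ of $N=\Omega(n/\omega^7)$ indices and a number $\gamma_0\in[2\omega^{12}/n,\,5/\omega]$ such that

$$|a_{ij}|\le\gamma_0/\omega^2\quad(i,j\in J),\qquad \sum_{i\in J}a_{ij}^2=O(\omega^3\gamma_0^2+\omega^{10}/n)\quad(j\in J). \tag{4}$$

If $\gamma_0>2\omega^{12}/n$, then all but $O(2^n/n^3)$ points $x$ satisfy

$$\big|\{j\in J:\ |d_j(x)-L^p_j/\lambda|>100\gamma_0\}\big|>N/\omega^2\qquad\text{for all } p \text{ and all } \lambda\ne0. \tag{5}$$

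*Proof.* Put $\mu=\omega^{10}/n$, $r=4\omega^6$ and $\theta_0=\mu\sqrt r$. Let $\alpha_j(D)$ be the $D$-th largest of the numbers $|a_{ij}|$. Let $\theta_j$ be the maximum of $\theta_0$ and of all $\alpha_j(D)\sqrt D$ with $D\ge r$ and $\alpha_j(D)\ge\mu$.

Since $\theta_j\le5$, there is $\theta=2^k\theta_0$, $k\ge0$, with $\theta\le\theta_j<2\theta$ for $\Omega(n/\omega)$ indices $j$. On these indices, form the graph that joins each $j$ to the positions of its $r$ largest $|a_{ij}|$. Its average degree is at most $2r$, so it has an independent set $J$ of size $\Omega(n/\omega^7)$. Set $\gamma_0=\theta/\omega$.

For $i,j\in J$ we have $|a_{ij}|\le\alpha_j(r)\le2\theta/\sqrt r=\gamma_0/\omega^2$. In the sum of squares, the entries of size at least $\mu$ contribute at most $\sum_D4\theta^2/D$, and the others at most $5\mu$. This proves (4).

Now suppose $\theta>\theta_0$. For a fixed $u\in\mathbb R^J$, let $E_u$ be the event that $|d_j(x)-u_j|\le\theta/100$ for all but at most $N/\omega^2$ indices $j\in J$. We claim that $\Pr(E_u)\le2n^{-8}$.

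Draw $j_1,\dots,j_t$ independently and uniformly from $J$, where $t=8\omega$. For each $\kappa\le t$ there is a set $H_\kappa$ of $D_\kappa\ge r$ indices, determined by $j_\kappa$, on which $|a_{ij_\kappa}|\ge\mu_\kappa$, where $\mu_\kappa\ge\mu$ and $\mu_\kappa\sqrt{D_\kappa}\ge\theta$. Let

$$H'_\kappa=\Big\{i\in H_\kappa:\ \sum_{\kappa'\ne\kappa}|a_{ij_{\kappa'}}|\le\mu/2\Big\}.$$

These sets are disjoint. Given $j_\kappa$, an element of $H_\kappa$ is missing from $H'_\kappa$ with probability at most $10t/(N\mu)=O(\omega^{-2})$. So with probability $1-O(1/\omega)$ we have $|H'_\kappa|\ge D_\kappa/2$ for all $\kappa$. Also, each fixed $x\in E_u$ satisfies

$$|d_{j_\kappa}(x)-u_{j_\kappa}|\le\theta/100,\qquad\kappa=1,\dots,t, \tag{6}$$

with probability $1-O(1/\omega)$. We may therefore fix a draw for which all $|H'_\kappa|\ge D_\kappa/2$ and (6) has probability at least $\Pr(E_u)/2$.

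Complement the variables $i\in H'_\kappa$ with $a_{ij_\kappa}<0$, and fix all variables outside these sets. Partition what remains into products of chains, one chain on each $H'_\kappa$. If the positions of $x,x'$ in one product differ by $z\in\mathbb Z^t$, then

$$\sum_\kappa|d_{j_\kappa}(x)-d_{j_\kappa}(x')|\ge\sum_\kappa|z_\kappa|(\mu_\kappa-\mu/2)\ge\frac\theta2\sum_\kappa\frac{|z_\kappa|}{\sqrt{D_\kappa}} .$$

If both points satisfy (6), it follows that $\sum_\kappa25|z_\kappa|/\sqrt{D_\kappa}\le t$. The number of such $z$ is at most

$$e^t\prod_\kappa\sum_{y\in\mathbb Z}e^{-25|y|/\sqrt{D_\kappa}}\le e^t\prod_\kappa\big(1+0.08\sqrt{D_\kappa}\big).$$

Hence (6) has probability at most $\prod_\kappa e(1+0.08\sqrt{D_\kappa})\sqrt{2/D_\kappa}\le2^{-t}$. This proves the claim.

Finally, let (5) fail for $x,p,\lambda$. Every index $j$ not counted in (5) has $L^p_j/\lambda\in[1/2,7]$. Take one of them, and choose $\lambda'$ so that $L^p_j/\lambda'$ is the multiple of $n^{-2}$ nearest to $L^p_j/\lambda$. This changes the ratio of each uncounted index by $O(n^{-2})$, so $x\in E_u$ for $u=(L^p_i/\lambda')_{i\in J}$. Only $O(n^5)$ vectors $u$ arise in this way. ‖

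**Theorem 6.** Let $L$ be affine. All but a negligible fraction of the points $x$ have the following property: if a family of disjoint pairs has all its gaps positive and at least $|L(x)|$, then these gaps meet fewer than $\omega^2$ dyadic ranges.

*Proof.* Consider the families of $\omega^2$ disjoint pairs whose gaps are positive and lie in distinct dyadic ranges. If there are any, choose one whose smallest gap $\delta$ is as large as possible. Every point without the property has $|L(x)|\le\delta$.

Keeping every third pair, we get $t=\Omega(\omega^2)$ gaps, the first exceeding $4\delta$ and each exceeding four times its predecessor. Condition on the sums $x_i+x_j$ over these pairs, and on all other variables. Each pair with sum 1 has two settings, and distinct joint settings give values of $L$ more than $2\delta$ apart. Averaging over the sums yields $\Pr\{|L|\le\delta\}\le(3/4)^t$. ‖

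The third estimate is proved by the method of Halász [8]. For $\delta>0$, a *cell* is an interval $[k\delta,(k+1)\delta)$, $k\in\mathbb Z$.

**Theorem 7.** Let $0<\delta\le1$, $0<q\le1$ and $1\le T\le N^2$. Let $\nu\le N/\omega^6$ be an integer with $q\nu\ge\omega^2$. Suppose the real numbers $u_i$, $i\in J$, satisfy:

(a) $1/30\le|u_i|\le30$ for all but at most $2\nu$ indices;

(b) there are $\nu$ disjoint pairs with $\delta\le|u_i-u_j|<2\delta$;

(c) there is $P\subseteq J\times J$, with $|P|\ge N^2/\omega^3$, such that each cell contains $u_i+u_j$ for at most $N^2/T$ pairs $(i,j)\in P$.

Let $V$ contain each index of $J$ independently with probability $q$, and put $Q(V)=\sup_y\Pr_x\{y\le\sum_{i\in V}u_ix_i\le y+\delta\}$. Then

$$\mathbb E\,Q(V)=O\Big(\frac\delta{\sqrt{q\nu}}+\frac{\omega^3}{Tq\nu}\Big).$$

*Proof.* Esseen's inequality [5] states that a real random variable $X$ lies in any given interval of length $\delta$ with probability $O(\delta)\int_{|\xi|\le1/(4\delta)}|\mathbb Ee^{2\pi\mathrm i\xi X}|\,d\xi$. Let $\|\cdot\|$ denote the distance to the nearest integer, and put $\psi(\xi)=\sum_{i\in J}\|\xi u_i\|^2$. Since $|\cos\pi y|\le1-\|y\|^2$, averaging over $V$ gives

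$$\mathbb E\,Q(V)=O(\delta)\int_{|\xi|\le1/(4\delta)}e^{-q\psi(\xi)}\,d\xi. \tag{7}$$

The function $\sqrt\psi$ is even and subadditive. For $0<t\le\nu$, let $A(t)$ be the set of $\xi$ with $|\xi|\le1/(4\delta)$ and $\psi(\xi)\le t$. By (b), each $\xi\in A(t)$ has $\psi(\xi)\ge\nu\xi^2\delta^2/2$, so $|\xi|\le\sqrt{2t/\nu}/\delta$.

If $\xi,\xi'\in A(t)$ and $|\xi-\xi'|\le1/60$, then (a) gives $4t\ge\psi(\xi-\xi')=\Omega(N|\xi-\xi'|^2)$. Hence, if $\Theta$ is a maximal subset of $A(t)$ with mutual distances at least 1, the measure of $A(t)$ is $O(|\Theta|\sqrt{t/N})$.

Suppose $|\Theta|\ge2$. Let $\xi_0=\max_{\xi\in\Theta}|\xi|\ge1/2$ and $k=\lfloor\sqrt{\nu/t}\rfloor$. The translates $\Theta+4l\xi_0$, $0\le l<k$, consist of $k|\Theta|$ points at mutual distances at least 1. Each of these points has absolute value at most $6/\delta$ and satisfies $\psi\le16\nu$.

For $\xi$ within $1/1500$ of one of them, all but $O(\nu)$ indices have $\|\xi u_i\|\le1/25$. Since $\nu N=o(|P|)$, the sum

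$$S(\xi)=\sum_{(i,j)\in P}e^{2\pi\mathrm i\xi(u_i+u_j)}$$

then has $|S(\xi)|\ge|P|/2$. On the other hand, by (c),

$$\int_{\mathbb R} e^{-\delta^2\xi^2}|S(\xi)|^2d\xi=\frac{\sqrt\pi}\delta\sum_{(i,j),(i',j')\in P}e^{-\pi^2(u_i+u_j-u_{i'}-u_{j'})^2/\delta^2}=O\Big(\frac{|P|N^2}{\delta T}\Big).$$

Therefore $k|\Theta|=O(\omega^3/(\delta T))$.

Including the case $|\Theta|=1$, we find that $A(t)$ has measure $O\big(\sqrt{t/\nu}+\omega^3t/(\nu\delta T)\big)$. Integrating against $qe^{-qt}dt$ gives the stated bound. The range $t>\nu$ adds only $O(e^{-q\nu})$ to (7). ‖

## 5. Counting Reversals

Fix $J$ and $\gamma_0$ as in Theorem 5. Call a minimal infeasible point $x$ *regular* if $|x\cap J|\ge N/3$, if it has the property of Theorem 6 for every $L^p$, and if it satisfies (5) in case $\gamma_0>2\omega^{12}/n$. All but $O(2^n/n^3)$ minimal infeasible points are regular.

We attach to each regular point a scale at which its partial derivatives cluster. For $j\in J$ let

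$$m_j(x,\gamma)=|\{i\in J:\ |d_i(x)-d_j(x)|\le\gamma\}| .$$

The *level* of $j$ at $x$ is the largest $\gamma\in\{2\gamma_0,4\gamma_0,\dots\}$ with $m_j(x,\gamma)\ge n^{3/2}\gamma$, or $\gamma_0$ if there is none. Levels other than $\gamma_0$ are at most $n^{-1/2}$, so there are at most $\omega$ levels. For regular $x$, choose a set $J(x)\subseteq x\cap J$ of at least $N/(3\omega)$ indices of a common level, and call this the level of $x$.

Fix a level $\gamma$, and put

$$h=\min\{n\gamma,\sqrt n\},\qquad m=h\sqrt n .$$

If $x$ has level $\gamma$ and $j\in J(x)$, then

$$m_j(x,64\gamma)\le64m,\qquad\text{and}\qquad m_j(x,\gamma)\ge m\ \text{ if }\gamma>\gamma_0. \tag{8}$$

Let $\Gamma(x)$ be the graph on $J$ in which distinct $i,j$ are adjacent if $|d_i(x)-d_j(x)|\le30\gamma$. Suppose that $p=(k,l)$ satisfies

$$k\in J(x),\qquad\{k,l\}\in\Gamma(x),\qquad L^p(x)>0,\qquad F(x)\le11\gamma. \tag{9}$$

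Then let $\nu_p(x)$ be the largest size of a matching in $\Gamma(x)$ all of whose gaps, with respect to $L^p$, are at least $L^p(x)$. If (9) fails, let $\nu_p(x)=0$. Informally, $\nu_p(x)$ counts disjoint exchanges that hardly change $F$ but are large enough to reverse the ranking of $k$ and $l$.

**Theorem 8.** For each level $\gamma$ there is a function $\beta\ge0$ on the cube, with $\mathbb E\beta=\tilde O(n^2)$, such that every regular $x$ of level $\gamma$ satisfies

$$\beta(x-i-j)\ge\sum_p\nu_p(x)$$

for at least 90% of the pairs of distinct $i,j\in J(x)$.

*Proof.* Let $x$ be regular of level $\gamma$, with $\nu_p(x)>0$. Let $\nu$ be the integral power of 2 with $\omega^6\nu\le\nu_p(x)<2\omega^6\nu$. There are $O(\omega)$ possible values of $\nu$, and $\nu\le N/\omega^6$.

Below we declare all but a fraction $O(1/\omega)$ of the pairs $i,j\in J(x)$ *admissible* for $(x,p)$. For each admissible pair we place $s=x-i-j$ in a set $B(p,\nu)$, and call $x$ a *witness* for $s$. By (2) and (4),

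$$|F(s)|\le12,\qquad|d_k(s)-d_k(x)|\le\gamma/2\quad(k\in J). \tag{10}$$

Define $\beta=4\omega^6\sum_{p,\nu}\nu\,\mathbf 1_{B(p,\nu)}$. By Markov's inequality, for 90% of the pairs $i,j$, those $p$ for which the pair is admissible carry at least half of $\sum_p\nu_p(x)$. So it remains to define admissibility and to bound $\mathbb E\beta$.

*A random face.* Put $q=h^2/(n\omega^{14})$. Choose $s$ at random, and independently let $V$ contain each index of $J$ with probability $q$. Let $\Phi$ be the face through $s$ with free set $V$, and let $\bar s$ be its center. We evaluate $F$ and $d_j$ at $\bar s$ by their multilinear expressions. Call $s$ *stable* in $\Phi$ if

$$|F(s)-F(\bar s)|\le\omega h,\qquad|d_j(s)-d_j(\bar s)|\le\gamma\quad(j\in J).$$

By (4), $d_j(s)-d_j(\bar s)$ is a sum of independent centered terms, each of size at most $\gamma/\omega^2$, with total variance $O(\gamma^2/\omega^4)$. Bernstein's inequality applies to it. Also $|V|\le h^2$ except with negligible probability, and then the bounded differences inequality applies to $F$ on $\Phi$. Thus instability has negligible probability.

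Let $\mathcal P(\Phi)$ be empty if $|F(\bar s)|>2\omega h$. Otherwise let it consist of the pairs $(k,l)\in J\times J$ with $|d_k(\bar s)-d_l(\bar s)|\le34\gamma$ and $m_k(\bar s,34\gamma)\le64m$. By (3),

$$\mathbb E|\mathcal P(\Phi)|\le64mn\cdot O(\omega h/\sqrt n)=O(\omega h^2n).$$

By (8), (9) and (10), if $s\in B(p,\nu)$ is stable in $\Phi$, then $p\in\mathcal P(\Phi)$. We shall prove that, up to a negligible additive term,

$$\Pr\{s\in B(p,\nu)\}\le\tilde O\Big(\frac1{q\nu}\Big)\Pr\{p\in\mathcal P(\Phi)\}. \tag{11}$$

Summing over $p$ and $\nu$ then gives $\mathbb E\beta=\tilde O(h^2n/q)=\tilde O(n^2)$, as required.

If $q\nu\le\omega^5$, declare all pairs admissible; (11) is then immediate. So assume $q\nu>\omega^5$. Then $\nu$ is an integer. Since $q\nu\le h^2/\omega^{20}$, we also have

$$\gamma>2\omega^{12}/n. \tag{12}$$

Write $L=L^p$. Given $x$, let $\lambda$ be a median of the ratios $L_i/d_i(x)$, $i\in J$, and put

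$$r_i=L_i-\lambda d_i(x).$$

Let $\rho$ be the $2\nu$-th largest of the $|r_i|$. Call $i$ an *outlier* if $|r_i|>\rho$; there are fewer than $2\nu$ outliers. An edge of $\Gamma(x)$ that avoids the outliers has gap at most $2\rho+30|\lambda|\gamma$. At least $\omega^6\nu/2$ edges of the matching that defines $\nu_p(x)$ are of this kind, so

$$0<L(x)\le2\rho+30|\lambda|\gamma. \tag{13}$$

We distinguish two kinds of witnesses, and prove (11) separately for the points contributed by each kind.

*Case 1: $\rho\ge100|\lambda|\gamma$.* Here $\rho>0$ by (13). Declare a pair admissible if neither of its members is an outlier. For $s=x-i-j$ we then have

$$|L(s)-\lambda F(s)|=|L(x)-\lambda F(x)-r_i-r_j-\lambda a_{ij}|\le5\rho. \tag{14}$$

Fix one witness for each such $s$. For a suitable sign $\varepsilon$, the disjoint sets

$$I_1=\{i\in J:\varepsilon r_i\ge\rho\},\qquad I_2=\{i\in J:\varepsilon r_i\le0\}$$

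both have at least $\nu$ elements. Except with negligible probability, $V$ meets each of them in at least $q\nu/2$ elements.

Fix $\Phi$. Let $X$ be the set of points of $\Phi$ contributed by this case that are stable and for which $V$ has the last property. It suffices to show that $|X|/|\Phi|=O(1/(q\nu))$.

Choose a point of $X$ with the largest $\rho$, and let $x,\lambda,\rho,I_1,I_2$ be its data. Changing the sign of $L$ if necessary, assume $\varepsilon=1$. Let $s'\in X$ have data $x',\lambda',\rho'$. Some index $i$ is an outlier for neither witness, so $|\lambda d_i(x)-\lambda'd_i(x')|\le2\rho$. Since $|d_i(x)-d_i(x')|\le3\gamma$ and $d_i(x')\ge1$, we get $|\lambda-\lambda'|\le3\rho$. By (10) and (14), the quadratic function

$$G=L-(\lambda+\rho/12)F$$

therefore satisfies $|G|\le42\rho$ on $X$. Its partial derivatives at $s'\in X$ are

$$\partial_iG(s')=r_i+\lambda\big(d_i(x)-d_i(s')\big)-\rho\,d_i(s')/12 .$$

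The middle term has absolute value at most $0.03\rho$. By (2), these derivatives are at least $\rho/20$ on $I_1$ and at most $-\rho/20$ on $I_2$.

Partition $\Phi$ into products of a chain on $V\cap I_1$ and a chain on $V\cap I_2$, the other variables being fixed. Let the positions of $s',s''\in X$ in one product differ by $(z_1,z_2)$. If $z_1z_2\ge0$, the two points are comparable, and (2), (10) give $|z_1|+|z_2|\le24$. If $z_1z_2<0$, we use the identity

$$G(s'')-G(s')=\sum_i(s''_i-s'_i)\,\frac{\partial_iG(s')+\partial_iG(s'')}2 ,$$

which is valid for quadratic functions. All its nonzero terms have the same sign, so $(|z_1|+|z_2|)\rho/20\le84\rho$. Thus each product contains $O(1)$ points of $X$. There are $O(|\Phi|/(q\nu))$ products, which settles this case.

*Case 2: $\rho<100|\lambda|\gamma$.* Now $\lambda\ne0$, and $|d_i(x)-L_i/\lambda|<100\gamma$ for all non-outliers. Since $x$ is regular, (5) and (12) exclude $\gamma=\gamma_0$. Hence $\gamma\le n^{-1/2}$ and $h=n\gamma$. Setting $R=n/m$, we have

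$$R^2\gamma=1/h. \tag{15}$$

Divide the real line into intervals of length $\gamma$, and group the indices $j\in J(x)$ by the interval containing $d_j(x)$. By (8), each occupied interval and its two neighbors contain at least $m$ of the values $d_i(x)$. So there are at most $3R$ groups, and each is a clique of $\Gamma(x)$.

Let $\Lambda$ be the largest power of 2 not exceeding the median of the $|L_i|$, $i\in J$, and put $u_i=L_i/\Lambda$. These numbers do not depend on $x$. We have $|\lambda|/4\le\Lambda\le7|\lambda|$, so condition (a) of Theorem 7 holds. Also $|u_i-u_j|<1000\gamma$ for every edge of $\Gamma(x)$ that avoids the outliers.

Choose $\omega^2\nu$ disjoint edges of this kind greedily, each time taking the largest available gap. Each choice meets at most two edges of the matching mentioned before (13), so all chosen gaps are at least $L(x)$. By regularity and Theorem 6, at least $\nu$ of them lie in one dyadic range.

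Hence there is a power of 2, not exceeding $1000\gamma$, for which condition (b) holds. Let $\delta$ be the largest such power; it does not depend on $x$. The last edge chosen has $|u_i-u_j|<2\delta$, so

$$0<L(x)/\Lambda<2\delta. \tag{16}$$

Discard the outliers and the ends of the chosen edges, $O(N/\omega^4)$ indices in all. By the greedy rule, the remaining members of a group have values $u_i$ less than $2\delta$ apart. So the remaining members of $J(x)$ occupy at most $9R$ cells.

Let $J^*$ be the set of $i\in J$ whose cell contains at least $N/(\omega^2R)$ of the numbers $u_j$. Then $|J(x)\setminus J^*|=O(N/\omega^2)$. The sums $u_i+u_j$, $(i,j)\in J^*\times J^*$, occupy at most $2\omega^4R^2$ cells.

List the cells by decreasing number of these sums. Let $T$ be least such that the first $T$ cells contain all but at most $N^2/\omega^3$ of them. Then $1\le T\le\min\{N^2,2\omega^4R^2\}$. The pairs whose sums lie in the $T$-th or a later cell form a set $P$ satisfying condition (c).

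Declare a pair admissible if it lies in $J^*\times J^*$ and its sum lies in one of the first $T$ cells. Since $|J(x)|\ge N/(3\omega)$, this excludes a fraction $O(1/\omega)$ of the pairs from $J(x)$. By (16), for every resulting point $s$ the value $L(s)/\Lambda$ lies in a union of $3T$ intervals of length $\delta$. This union does not depend on the witness.

With probability at least $1/2$, independently of $s$, we have $Q(V)\le2\,\mathbb EQ(V)$. For such $V$, the points of this case occupy a fraction at most $6T\,\mathbb EQ(V)$ of each face. By Theorem 7, (15) and $q\nu\le h^2$, this fraction is

$$\tilde O\Big(\frac{R^2\gamma}{\sqrt{q\nu}}+\frac1{q\nu}\Big)=\tilde O\Big(\frac1{q\nu}\Big).$$

This proves (11). ‖

## 6. A Procedure for Linearizing Nondecreasing Quadratic Inequalities

For each level $\gamma$, with its function $\beta$, and for each point $s$, perform the following steps. All random choices are independent.

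1. With probability $\omega^4/N^2$, go on to step 2. Otherwise generate nothing.

2. Divide the real line into bins $[y,y+10\gamma)$, with a uniformly random offset. Place each $k\in Z=J\setminus s$ in the bin containing $d_k(s)$. For each occupied bin choose a *reference* $i$ uniformly from
$$\{i\in J:\ |F(s)+d_i(s)+y|\le15\gamma\}, \tag{17}$$
or arbitrarily from $J$ if this set is empty. Order $Z$ by increasing bins, and within a bin by increasing $d_k(s)+a_{ik}$. Break ties arbitrarily.

3. Color each element of $Z$ uniformly at random with one of
$$\chi(s)=\lceil\omega^3(\beta(s)+n^2)/N^2\rceil$$
colors. For each color class $K$, generate the cut of Theorem 4.

Finally, add a covering inequality for each minimal infeasible point that has not been removed. The result is a linearization.

**Theorem 9.** Under (2), the expected number of cuts generated is $\tilde O(2^n/n^2)$.

*Proof.* By Theorem 8, $\mathbb E\chi=\tilde O(1)$. So step 3 generates $\tilde O(2^n/n^2)$ cuts in expectation. There are $O(2^n/n^3)$ minimal infeasible points that are not regular. It remains to show that a regular point $x$ survives the cuts of its own level $\gamma$ only with negligible probability.

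Let $j,k\in J(x)$ be distinct, put $s=x-j-k$, and consider step 2 at $s$. Call the outcome *proper* if neither $d_j(s)$ nor $d_k(s)$ lies in the top tenth of its bin. This has probability at least $0.8$.

Suppose the outcome is proper and $l$ is an obstacle for $(j,k)$. With $p=(k,l)$,

$$0<F(x)\le L^p(x)=d_k(s)-d_l(s)+a_{jk}-a_{jl}. \tag{18}$$

If $l$ were in a higher bin than $k$, the right hand side would be negative by (4). So $k$ and $l$ share a bin $[y,y+10\gamma)$, and (9) holds.

From $F(x)=F(s)+d_j(s)+d_k(s)+a_{jk}$ we obtain $|F(s)+d_j(s)+y|\le12\gamma$. The derivatives at $s$ and at $x$ differ by at most $\gamma/2$ on $J$. Hence the set (17) has at least $m_j(x,\gamma)$ elements, and each of its elements $i$ satisfies $|d_i(x)-d_j(x)|\le30\gamma$.

Let $i$ be the reference of this bin. Since $l\succ k$, we have $d_k(s)+a_{ik}\le d_l(s)+a_{il}$, and (18) gives

$$0<L^p(x)\le(a_{jk}-a_{jl})-(a_{ik}-a_{il}).$$

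Thus either $i\in\{k,l\}$, or $\{i,j\}$ is an edge of $\Gamma(x)$ with gap at least $L^p(x)$. Let $C_p$ consist of $k$, $l$ and the vertices of a maximum matching of such edges. Then $|C_p|\le2\nu_p(x)+2$, and $C_p$ contains $i$ or $j$.

For fixed $i$, the sum of $1/m_j(x,\gamma)$ over all $j\in J$ with $|d_j(x)-d_i(x)|\le30\gamma$ is at most 60, because each interval of length $\gamma$ contributes at most 1. Therefore, for fixed $p=(k,l)$,

$$\sum_{j}\Pr\{\text{the outcome at } x-j-k \text{ is proper and } l \text{ is an obstacle for }(j,k)\}\le61\,(2\nu_p(x)+2).$$

Sum over $p$ and apply Markov's inequality. For 90% of the pairs $\{j,k\}\subseteq J(x)$, the expected number of obstacles for $(j,k)$ or $(k,j)$, counted in proper outcomes only, is

$$O(\omega^2/N^2)\Big(\sum_p\nu_p(x)+n^2\Big).$$

By Theorem 8, for at least 80% of the pairs this number is at most $\chi(x-j-k)/10$.

For such a pair, with probability at least $0.7$ the outcome is proper and no obstacle receives the color of the larger of $j,k$ in the order. Theorem 4 then removes $x$. These pairs give $\Omega(N^2/\omega^2)$ distinct points $s$, each of which passes step 1 independently with probability $\omega^4/N^2$. So $x$ survives with probability $e^{-\Omega(\omega^2)}$. ‖

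Theorems 3 and 9 prove Theorem 1(i); small values of $n$ are absorbed in the constant.

**Remark 2.** The procedure is an existence proof, and its cuts may have coefficients as large as $n^{O(n)}$. We have not determined whether the logarithmic factor in Theorem 1(i) is necessary. Nor do we know whether the bound extends to cubic polynomials with nonnegative coefficients, since Example 2 requires only that the function be nondecreasing.
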